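# Learning Bayesian Nets that Beat the Uniform Net is $\Sigma_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner, Grove and Schuurmans proposed scoring a Bayesian net by the squared error of its answers to queries. They proved that, for some $\gamma>0$, it is NP-hard to fill in the tables of a given structure to within $\gamma$ of the best score. This paper determines both how large $\gamma$ can be and how hard the task is. If the variables are binary and each query asks about at most $k$ of them, uniform tables have error at most $(1-2^{-k})^2$. We show that improving on this bound by any inverse polynomial is $\Sigma_2^p$-hard, even when some choice of tables has no error. In particular, the original theorem holds for every $\gamma<1$. We also show that approximating the optimal error is complete for Merlin–Arthur proofs with postselection. On forests, where inference is easy, the threshold is the same and the problem is NP-complete.

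## 1 INTRODUCTION

A Bayesian net (BN) is usually built in order to answer conditional-probability queries. Greiner, Grove and Schuurmans [GGS97] therefore asked for the conditional-probability tables (CP-tables) that minimize squared error on a sample of labeled queries, for a given structure. Their Theorem 6 states that, unless P = NP, there is a $\gamma>0$ such that no polynomial-time algorithm always comes within $\gamma$ of the optimum.

That theorem leaves room for useful algorithms. Suppose that every query asks for the probability of one binary variable, given some findings. A net that always answers $1/2$ has error at most $0.25$. If the structure is correct and the labels are exact, some net has error $0$. We might hope to reach error $0.01$ efficiently, or at least to do so with the help of a SAT solver. We will see that even $0.249$ is out of reach in polynomial time unless P = NP. It remains out of reach with an oracle for SAT, unless the polynomial hierarchy collapses.

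Section 2 gives the definitions. Section 3 states the sharp hardness theorem and the three steps that lead to it. Section 4 supplies a matching upper bound, which requires showing that near-optimal tables have short descriptions however rare the evidence is. We first compare these results with earlier work.

**Related Results:** The closest result is [GGS97, Theorem 6]; we know of no published improvement of its constant or of its complexity class. Greiner and Zhou [GZ02] study the corresponding task for conditional likelihood.

Several *exact* problems are known to be harder. Tuning selected parameters, with the others held fixed, is $\mathrm{NP}^{\mathrm{PP}}$-complete [KG08]. Satisfying probabilistic constraints on a given graph is hard for the existential theory of the reals [BDLZ25]. Deciding whether succinctly encoded conditionals are compatible with a tractable joint distribution is $\Sigma_2^p$-complete [Eme26]. These results do not give a constant gap in average squared error. In our setting, moreover, the learner controls every table, including those that a reduction would like to use as logic gates.

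Optimal NP-hardness gaps are known for weakly learning halfspaces and functions of a few halfspaces [GR09, GS21]. They already point to the threshold $1/4$ for single-variable queries, at the level of NP-hardness and with constant slack. Our main advance is to reach the threshold for classes above NP, and to match this with an upper bound.

We borrow several tools. Encoding clauses as nodes goes back to Cooper [Coo90], and reducing set splitting to a training problem to [PV88, BR92]. That small-bias sets fool two-state chains is an observation of Saks and Zuckerman (see [BDVY13]). Amplification by expander walks is due to [AKS87] for conjunctions, and to Rozenman and Wigderson for parities (see [TS17]). The vertex argument behind Section 4 is the classical one for bounding the weights of threshold functions [Mur71].

## 2 FRAMEWORK

A *structure* $G$ is a directed acyclic graph on $N$ variables. The variables are binary except in Section 4. A net $B$ on $G$ is specified by $K$ CP-table entries, and we count $K$ as part of the input size. We call $G$ a *forest* if its underlying undirected graph has no cycle.

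A *query* $(\mathbf x\mid\mathbf y)$ consists of assignments to two disjoint sets of variables: a nonempty *consequent* $\mathbf x$ and an *antecedent* $\mathbf y$. An *instance* is a structure together with a list $Q$ of queries, each with a rational label $p\in[0,1]$. Its *width* is the largest number of variables in a consequent. Following [GGS97], we put

$$\mathrm{err}(B)=\frac1{|Q|}\sum_{\langle\mathbf x;\mathbf y;p\rangle\in Q}\big[B(\mathbf x\mid\mathbf y)-p\big]^2 .$$

We allow repetitions in $Q$. They can be removed by adding $\lceil\log_2|Q|\rceil$ isolated variables and appending a different assignment of these to each antecedent.

A net is *admissible* if it gives every antecedent positive probability, and *perfect* if it is admissible and has error $0$. Let $\mathrm{opt}$ be the infimum of the error over admissible nets. By continuity, this is also the infimum over *positive* nets, those with no zero entry.

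A *test* is a query with label $1$. For a list of tests, let $\mathrm{val}(B)$ be the average of $B$'s answers, and let $\mathrm{val}^*$ be its supremum over admissible (equivalently, positive) nets. Then

$$(1-\mathrm{val}(B))^2\;\le\;\mathrm{err}(B)\;\le\;1-\mathrm{val}(B).\tag{1}$$

An instance made of tests is *single-output* if every consequent is $T=0$ or $T=1$, for one childless variable $T$ that occurs in no antecedent.

Finally, consider a polynomial-time randomized verifier that reads an input and a polynomial-length witness $w$, and then accepts, rejects or aborts. Let $\mathrm{acc}(w)$ and $\mathrm{rej}(w)$ count its accepting and rejecting coin sequences. A promise problem is in **PostMA** if it has such a verifier for which

- on yes-inputs, some $w$ has $\mathrm{acc}(w)>2\,\mathrm{rej}(w)$;
- on no-inputs, every $w$ has $\mathrm{rej}(w)\ge 2\,\mathrm{acc}(w)$.

This is the class $\mathrm{BPP}_{\rm path}$ of [HHT97] with a witness added. We treat all classes as classes of promise problems, and all reductions are deterministic, polynomial-time and many-one.

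## 3 LEARNING NEAR-OPTIMAL CP-TABLES

Put $\gamma_k=(1-2^{-k})^2$, and let $\gamma_\infty=1$ correspond to unrestricted width. A net with uniform tables answers $2^{-j}$ to every query whose consequent has $j$ variables. This gives a guarantee that needs no data.

**Observation 1** *On any instance of width at most $k$, the uniform net has error at most $\gamma_k$.* ∎

Our main result says that this guarantee cannot be improved. (The proofs of all remaining statements are in the Appendix.)

**Theorem 2** *Fix $c>0$ and $k\in\{1,2,\dots,\infty\}$. Consider instances made of tests, of width at most $k$, with $N$ large enough that $N^{-c}\le1/16$. In each problem below, the no-instances are those with*
$$\mathrm{opt}\;\ge\;\gamma_k-N^{-c}.$$

*(a) If the yes-instances are those with a perfect net, the problem is $\Sigma_2^p$-complete, even for in-degree at most 2.*

*(b) If the yes-instances are those with $\mathrm{opt}\le N^{-c}$, the problem is PostMA-complete, even for in-degree at most 2.*

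*(c) On forests, the problem in (a) is NP-complete, even for in-degree at most 3.*

When a perfect net exists, the labels are the true answers under a distribution for which the given structure is correct. So the difficulty in (a) and (c) does not come from noise or from a wrong structure. Part (c) shows that it persists when inference is easy. For learning algorithms we obtain the following.

**Corollary 3** *Fix $c$ and $k$. Suppose an algorithm returns an admissible net with rational entries and error at most $\gamma_k-N^{-c}$ on every instance of width at most $k$ that has a perfect net and sufficiently large $N$. If it runs in polynomial time, then P = NP; it need only work on forests for this. If it runs in randomized polynomial time with an NP oracle, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ and the polynomial hierarchy collapses.*

Thus Theorem 6 of [GGS97] holds for every $\gamma<1$. For binary instances of width at most $k$, it holds exactly when $\gamma<\gamma_k$.

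Subsection 3.1 obtains a small constant gap. Subsection 3.2 reduces all consequents to one variable, and Subsection 3.3 enlarges the gap to $\gamma_k$.

### 3.1 OBTAINING A CONSTANT GAP

To encode a sentence "there is a $w$ for which no $z$ is a counterexample", we would like the evidence to select a counterexample whenever one exists. The obstacle is that the learner chooses the prior on $z$, and can make counterexamples as unlikely as it wishes. A second test removes this freedom.

**Example 3.1** *Let $\pi$ be any positive product distribution on bit strings. Let $z\ne\mathbf 0$ have bitwise complement $\bar z$. Suppose one test restricts the string to $\{\mathbf 0,z\}$ and asks for $\mathbf 0$, while another restricts it to $\{\mathbf 1,\bar z\}$ and asks for $\mathbf 1$. A suitable $\pi$ does well on either test alone. But*
$$\pi(z)\pi(\bar z)=\pi(\mathbf 0)\pi(\mathbf 1),\tag{2}$$
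*so one of the two answers is always at most $1/2$.* ∎

For PostMA, the net must also compare the sizes of two sets of strings. This requires further tests, which force the prior to be close enough to uniform.

**Lemma 4** *There is a $\delta>0$ for which the following reductions exist. Each produces instances made of tests, with in-degree at most 5, and sends no-inputs to instances with $\mathrm{val}^*\le1-\delta$.*

*(a) From any problem in $\Sigma_2^p$, sending yes-inputs to instances with a perfect net.*

*(b) From any problem in PostMA, sending yes-inputs of length $t\geq 1$ to instances with an admissible net of value at least $1-2^{-t}$.*

*(c) From any problem in NP, sending yes-inputs to instances with a perfect net. Here all instances are single-output forests of in-degree at most 3.*

Reduction (a) uses only 36 tests. Neither (a) nor (b) uses the PCP theorem.

### 3.2 QUERYING A SINGLE VARIABLE

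Reductions (a) and (b) rely on long consequents. A long conjunction can be checked by asking for the parity of a random subset of its variables. The learner also controls the nodes that compute this parity, but a constant fraction of the tests suffices to check all of those nodes at once.

**Lemma 5** *Fix $\delta>0$. Any instance made of tests, of in-degree $d$, can be converted in polynomial time into a single-output instance of in-degree at most $\max(3,d+1)$. Every admissible net for the old instance yields one of at least the same value for the new. If the old instance has $\mathrm{val}^*\le1-\delta$, the new one has $\mathrm{val}^*\le1-\delta/24$.*

### 3.3 AMPLIFYING THE GAP

We now combine the outputs of several disjoint copies of an instance. Again the bound must hold for every choice of tables at the combining nodes.

**Lemma 6** *Fix $\delta>0$ and $k\in\{1,2,\dots,\infty\}$. Given a single-output instance on $N$ variables and $\rho\in(0,1/2)$, we can construct an instance made of tests, of width at most $k$, on $O(N\log(1/\rho))$ variables. The time is polynomial in the input size and $1/\rho$, and:*

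1. *An admissible net of value $1-\epsilon$ yields an admissible net of value at least $1-O(\epsilon\log(1/\rho))$.*
2. *If the old instance has $\mathrm{val}^*\le1-\delta$, the new one has $\mathrm{val}^*\le2^{-k}+\rho$.*
3. *Forests remain forests, and in-degree $d$ becomes at most $\max(2,d)$.*

The hardness assertions of Theorem 2 follow by composing Lemmas 4–6 and applying Equation 1.

## 4 CAN THE TASK BE ANY HARDER?

The natural way to certify a small optimum is to exhibit good tables. However, we cannot simply round the entries to polynomially many binary places. When the evidence is rare, an answer can depend on ratios between products of extremely small entries. The next lemma shows that floating-point numbers always suffice.

In this section the variables may have any finite domains with at least two values. A *float* is a positive number $m2^e$, represented by the integers $m$ and $e$ in binary.

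**Lemma 7** *Let $B$ be a positive net with $K$ entries, and let $0<\epsilon\le1$. There is a positive net $B'$ on the same structure such that $|B'(\mathbf x\mid\mathbf y)-B(\mathbf x\mid\mathbf y)|\le\epsilon$ for every query, and each CP-table row of $B'$ is proportional to a row of floats of $O(K\log K+\log(1/\epsilon))$ bits each.*

A verifier that may abort can sample from the conditional distributions of such a net. This leads to our upper bound.

**Theorem 8** *Given an instance with arbitrary rational labels, a rational $a$, and $1/\epsilon$ in unary, distinguishing $\mathrm{opt}\le a$ from $\mathrm{opt}\ge a+\epsilon$ is in PostMA. On forests it is in NP.*

Together with Theorem 2(b), this shows that the problem on binary instances of width at most $k$ is PostMA-complete for *every* fixed gap $0<\epsilon<\gamma_k$. A gap just below the trivial one is as hard as an inverse-polynomial gap.

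To place this class, recall that any #P function can be approximated within a factor $1\pm1/\mathrm{poly}$ in deterministic polynomial time with a $\Sigma_2^p$ oracle, and in randomized polynomial time with an NP oracle [Sto85, JVV86]. Hence PostMA $\subseteq\Sigma_3^p$, while Theorems 2(a) and 8 show that $\Sigma_2^p\subseteq$ PostMA. Approximating the optimum therefore lies inside the polynomial hierarchy, although computing the exact error of a single net is #P-hard [GGS97, Theorem 2].

## 5 CONCLUSIONS

**Remaining Challenges:** Our reductions for the classes above NP use evidence of exponentially small probability. It would be useful to know which assumptions on the evidence and the structure permit a nontrivial approximation. The reductions also leave many variables unobserved, so they do not cover the Markov-blanket queries of [GGS97]. Finally, they concern a learner that must keep the given structure.

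**Contributions:** We have found the exact additive threshold for fitting the CP-tables of a binary structure to labeled queries. It is attained by the uniform net, and it applies even when the structure is correct and the labels are exact. We have also identified the complexity of approximation below that threshold. Table 1 collects the results.

| Setting | Additive gap | Complexity |
|---|---|---|
| General [GGS97] | some $\gamma>0$ | NP-hard |
| Tests; perfect net in the yes case | $\gamma_k-N^{-c}$ | $\Sigma_2^p$-complete [Th 2a] |
| Arbitrary labels | any fixed gap below $\gamma_k$ | PostMA-complete [Th 2b, 8] |
| Forests | $\gamma_k-N^{-c}$ | NP-complete [Th 2c, 8] |
| Any structure | error at most $\gamma_k$ | uniform net [Obs 1] |

Table 1: Fitting the CP-tables of a binary structure to queries of width at most $k$

## APPENDIX: PROOFS

We often describe a list of tests as a constant number of *groups*. The groups are given equal weight, by repeating tests. To bound $\mathrm{val}^*$ from above, it suffices to consider positive nets.

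### A.1 PROOF OF LEMMA 4

**A common construction.** Let $f_1,\dots,f_m$ be Boolean functions, each with five listed arguments from a set $\mathbf U$ of variables. (Shorter lists are padded with ignored arguments.) Let $\mathbf W\subseteq\mathbf U$ be a set of witness variables. The structure has:

- two roots $H_1,H_2$;
- the variables $\mathbf U$, all roots except that each member of $\mathbf W$ has parent $H_1$;
- nodes $C_{l,i}$ for $l\le m$ and $i\le5$, with parents $H_2$ and the $i$th argument of $f_l$;
- one leaf for each $f_l$, with parents $C_{l,1},\dots,C_{l,5}$.

In the *intended net* for a witness $w$, all roots are uniform. The variables $\mathbf W$ equal $w$ if $H_1=1$ and are uniform otherwise. Each $C_{l,i}$ copies its argument if $H_2=1$ and is uniform otherwise. Each leaf applies its function to its parents.

There are 34 *calibration tests*:

- for each $b\in\{0,1\}$, that every $C_{l,i}=b$, given $\mathbf U=b\mathbf 1$, $H_1=0$, $H_2=1$;
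- for each $a\in\{0,1\}^5$, that leaf $l$ equals $f_l(a)$ for every $l$, given $H_2=0$ and $C_{l,i}=a_i$ for all $l,i$.

An intended net gives all these antecedents positive probability, and answers $1$.

In both (a) and (b), each calibration test is its own group, and we add two more groups. Suppose that a positive net $B$ has value above $1-1/(36\cdot340)$. Then every group has average answer above $1-1/340$. We will show that this is impossible on no-inputs.

Write $\mathbf h$ for the event $H_1=H_2=1$. For every assignment $u$ to $\mathbf U$,

$$B(\text{leaf }l\text{ equals }f_l(u)\text{ for every }l\;\mid\;\mathbf U=u,\ \mathbf h)\;\ge\;0.9.\tag{3}$$

Indeed, the probability that all copies and all leaves are correct is a product of one entry from each of their tables. Each calibration answer is also a product of entries, and every entry just used occurs in one of these 34 products. As entries are at most $1$, the probability is at least $(1-1/340)^{34}\ge0.9$.

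Given $\mathbf h$, the variables in $\mathbf U$ are independent. Given $\mathbf h$ and $\mathbf U$, the leaves are independent. Below, $\mu$ denotes the distribution of $\mathbf W$ given $\mathbf h$, and $\pi$ denotes the product distribution of a set $\mathbf Z\subseteq\mathbf U$ of roots.

**Part (a).** It is $\Sigma_2^p$-complete to decide whether $\exists w\,\forall z_1\dots z_n\,\neg\psi(w,z_1,\dots,z_n)$ for a 3-CNF formula $\psi$ [Sto76]. Add a variable $z_0$, and write $z=(z_0,\dots,z_n)$. Let $\psi'$ have the clauses $\neg z_0\vee D$ for each clause $D$ of $\psi$, and $z_0\vee\neg z_j$ for $1\le j\le n$. For each $w$, the string $z=\mathbf 0$ satisfies $\psi'$. There is another solution exactly when $\psi(w,\cdot)$ is satisfiable.

Take $\mathbf U=(R,\mathbf W,\mathbf Z)$, where $R$ is one bit. The functions are the clauses of $\psi'$ evaluated at $(\mathbf W,\mathbf Z\oplus R\mathbf 1)$. Each has at most five arguments. Call their leaves $\mathbf F$. The two additional groups are the single tests

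$$(\mathbf Z=b\mathbf 1\;\mid\;R=b,\ \mathbf h,\ \mathbf F=\mathbf 1),\qquad b=0,1.$$

On a yes-input, the intended net for a good $w$ is perfect.

On a no-input, choose for each $w$ a nonzero solution $z_w$ of $\psi'(w,\cdot)$, and put

$$r_b=\sum_w\mu(w)\,\frac{\pi(z_w\oplus b\mathbf 1)}{\pi(b\mathbf 1)} .$$

By Equation 2, the two fractions belonging to one $w$ have product $1$, and hence sum at least $2$. So $r_b\ge1$ for some $b$. Condition on $R=b$ and $\mathbf h$. The event $\{\mathbf Z=b\mathbf 1,\mathbf F=\mathbf 1\}$ has probability at most $\pi(b\mathbf 1)$. By Equation 3, the event $\{\mathbf Z\ne b\mathbf 1,\mathbf F=\mathbf 1\}$ has probability at least $0.9\,r_b\,\pi(b\mathbf 1)$. The answer to test $b$ is thus at most $1/1.9$, a contradiction.

**Part (b).** Write one run of the verifier, on the given input, as a circuit of fan-in 2 that reads $w$ and the coins. Let $n_0$ be its total number of coins and gates. Put
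$$g=100t^2n_0,\qquad n=gn_0=(10tn_0)^2 .$$
Let $\mathbf Z=(Z_0,\dots,Z_n)$, where $Z_1,\dots,Z_n$ are the coins and gate values of $g$ runs sharing the witness $\mathbf W$.

The *run constraints* say that each gate is correct, that each run does not abort, and that each run has verdict $Z_0$ (with $1$ meaning accept). Each has at most three arguments. For a given $w$, they have $\mathrm{acc}(w)^g$ solutions with $Z_0=1$ and $\mathrm{rej}(w)^g$ solutions with $Z_0=0$. List every run constraint twice among the functions, giving two sets of leaves, $\mathbf F$ and $\mathbf F'$.

Next add roots $R_0,\dots,R_n$ and $J_1,\dots,J_n$ to $\mathbf U$. Add leaves $\mathbf E$ for the functions

$$[\,Z_j\oplus R_j=Z_0\oplus R_0\,]\ \vee\ [\,J_j=1\wedge Z_0=R_0\,],\qquad 1\le j\le n.$$

Partition $\{1,\dots,n\}$ into blocks of size $t$. For a string $r$ and a block $I$, let $A(r,I)$ be the set of $2^t$ strings that agree with $r$ outside $I$. When $\mathbf R=r$ and $\mathbf J$ is the indicator $\mathbf 1_I$, these $n$ functions all equal $1$ exactly when $\mathbf Z\in A(r,I)\cup\{\bar r\}$.

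Take a list $\mathcal R$ of strings in $\{0,1\}^{n+1}$ on which any four coordinates are independent and uniform. Such a list can be built in polynomial time [ABI86]. We append the complements of its members, which preserves this property. The first additional group has, for each $r\in\mathcal R$ and each block $I$, the test

$$(Z_j=r_j\text{ for all }j\notin I\;\mid\;\mathbf R=r,\ \mathbf J=\mathbf 1_I,\ \mathbf h,\ \mathbf E=\mathbf 1).\tag{4}$$

The second is the single test

$$(Z_0=1,\ \mathbf F'=\mathbf 1\;\mid\;\mathbf h,\ \mathbf F=\mathbf 1).\tag{5}$$

On a yes-input, the intended net for a good $w$ is admissible. It answers $2^t/(2^t+1)$ to each test (4), and at least $1-2^{-g}$ to test (5). Its value is therefore at least $1-2^{-t}$.

Now consider a no-input. Write $\pi(z)\propto\exp\big(\sum_j\eta_j(-1)^{z_j}\big)$, and let $s=\|\eta\|_2$. We first show that $s<2t$. With $\xi(r)=-\sum_j\eta_j(-1)^{r_j}$, we have

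$$\pi(\bar r)=\pi(r)\,e^{2\xi(r)},\qquad \pi(A(r,I))\le\pi(r)\,e^{\,t+2\|\eta_I\|_1}.$$

Suppose $s\ge2t$. Over $\mathcal R$ we have $\mathbb E\xi^2=s^2$ and $\mathbb E\xi^4\le3s^4$. The Paley–Zygmund inequality gives $\Pr[\xi^2\ge s^2/4]\ge3/16$. By closure under complements, $\Pr[\xi\ge s/2]\ge3/32$.

The average of $\|\eta_I\|_1$ over blocks is at most $(t/n)\sqrt n\,s\le s/10$. So at least half the blocks have $\|\eta_I\|_1\le s/4$. Hence at least $3/64$ of the pairs $(r,I)$ satisfy $\xi(r)\ge t/2+\|\eta_I\|_1$, and therefore $\pi(\bar r)\ge\pi(A(r,I))$. For these pairs, Equation 3 bounds the answer to (4) by

$$\frac{\pi(A(r,I))}{\pi(A(r,I))+0.9\,\pi(\bar r)}\le\frac1{1.9}<\frac23 .$$

The group's average is then at most $1-1/64$, a contradiction. So $s<2t$, and

$$\frac{\max\pi}{\min\pi}=e^{2\|\eta\|_1}\le e^{4t\sqrt{n+1}}\le e^{57t^2n_0}\le2^g .$$

Let $P_i$ be the probability, given $\mathbf h$, that the run constraints hold, $Z_0=i$ and $\mathbf F=\mathbf 1$. Equation 3 and $\mathrm{rej}(w)\ge2\,\mathrm{acc}(w)$ give

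$$P_0\ \ge\ 0.9\,(\min\pi)\sum_w\mu(w)\,\mathrm{rej}(w)^g\ \ge\ 0.9\,(\max\pi)\sum_w\mu(w)\,\mathrm{acc}(w)^g\ \ge\ 0.9\,P_1 .$$

So assignments satisfying the run constraints contribute at most $1/1.9$ to the answer to (5). Given $\mathbf h$ and any assignment to $\mathbf U$ that violates them, $\mathbf F'=\mathbf 1$ has probability at most $0.1$, by Equation 3. This remains true after conditioning on $\mathbf F=\mathbf 1$, because the leaves are conditionally independent. The answer to (5) is thus at most $1/1.9+0.1<2/3$, a contradiction.

**Part (c).** There is a $\delta_0>0$ for which it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those in which every 2-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic [Gur04]. Let the vertices be $1,\dots,n$.

Build three chains $U^i_0\to\dots\to U^i_n$, for $i=1,2,3$. Give each $U^i_j$ with $j\ge1$ a further parent $S^i_j$, which is a root. The output $T$ has parents $U^1_n,U^2_n,U^3_n$. To *address chain $i$ at $v$* means to put in the antecedent $U^i_0=0$, $S^i_v=1$, and $S^i_j=0$ for $j\ne v$. Let NAE denote the not-all-equal function. There are three groups of tests:

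1. For each $u\in\{0,1\}^3$: $T=\mathrm{NAE}(u)$, given that the parents of $T$ equal $u$.
2. For each edge $(v_1,v_2,v_3)$: $T=1$, with chain $i$ addressed at $v_i$.
3. For each edge and each vertex $v$ in it: $T=0$, with all chains addressed at $v$.

Given a proper coloring $\chi$, take uniform roots, set $U^i_j=U^i_{j-1}\oplus\chi(j)S^i_j$, and let $T$ compute NAE. This net is perfect.

Conversely, let a positive net have value $1-\theta$. Each group has average at least $1-3\theta$. By group 1, each row of $T$'s table is within $24\theta$ of NAE. Replacing that table by NAE leaves groups 2 and 3 with averages at least $1-27\theta$.

Draw colors $\chi_i(v)$ independently, each from the distribution of $U^i_n$ when chain $i$ is addressed at $v$. A random edge has $\chi_1(v_1)=\chi_2(v_2)=\chi_3(v_3)$ with probability at most $27\theta$. It contains a vertex on which $\chi_1,\chi_2,\chi_3$ disagree with probability at most $81\theta$. If neither happens, it is not monochromatic under $\chi_1$. So $\theta\ge\delta_0/108$ on no-inputs.

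The lemma follows with $\delta=\min\{1/(36\cdot340),\ \delta_0/108\}$. ∎

### A.2 PROOF OF LEMMA 5

We use an identity for a binary chain $T_0\to\dots\to T_n$, where $T_0$ is a root and the other nodes have additional parents that do not descend from the chain. Fix the values of these additional parents, and put
$$\alpha_j=B(T_j=0\mid T_{j-1}=0)-B(T_j=0\mid T_{j-1}=1)\in[-1,1].$$
At step $j$, the difference between the probabilities of state $0$ under the two starting values is multiplied by $\alpha_j$. Hence, for $\ell\in\{0,1\}$,

$$\frac12\sum_{\sigma\in\{0,1\}}B(T_n=\sigma\oplus\ell\mid T_0=\sigma)=\frac12+\frac{(-1)^\ell}2\prod_j\alpha_j .\tag{6}$$

Let the old variables be $V_1,\dots,V_N$. Add a root $H$ as a parent of all of them. Add roots $S_1,\dots,S_N,T_0$, and nodes $T_j$ with parents $T_{j-1},V_j,S_j$. The output is $T_N$.

Put $\beta=\delta/4$. Let $\mathcal S$ be a $\beta$-biased list in $\{0,1\}^N$: every nonconstant character $(-1)^{\sum_{j\in J}s_j}$ has average at most $\beta$ in absolute value on $\mathcal S$. Such a list can be built in time polynomial in $N/\beta$ [NN93].

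Given an assignment $\mathbf x$ to the variables indexed by a set $I$, and evidence $\mathbf e$, their *parity tests* are

$$\Big(T_N=\sigma\oplus\bigoplus_{j\in I}s_jx_j\;\Big|\;\mathbf e,\ T_0=\sigma,\ S_j=s_j\ (j\in I),\ S_j=0\ (j\notin I)\Big)$$

for $s\in\mathcal S$ and $\sigma\in\{0,1\}$. The first group consists of the parity tests for $\mathbf x$ and $\mathbf e=(\mathbf y,H=1)$, over all old tests $(\mathbf x\mid\mathbf y)$. For each $b\in\{0,1\}$ there is one more group, with $I=\{1,\dots,N\}$, $\mathbf x=b\mathbf 1$ and $\mathbf e=(\mathbf V=b\mathbf 1,H=0)$.

To extend an old admissible net, use its tables when $H=1$ and uniform tables when $H=0$. Make the new roots uniform, and set $T_j=T_{j-1}\oplus S_jV_j$. The result is admissible. Each parity test succeeds whenever $\mathbf V$ agrees with $\mathbf x$, so the value does not decrease.

Now take a positive net of value $1-\theta$ for the new instance. Conditioning on $H=1$ gives a positive net $B_0$ for the old one. Write $\alpha_j(v,s)$ for the coefficient in Equation 6 when $V_j=v$ and $S_j=s$. The average answer to the parity tests for $(\mathbf x,\mathbf e)$ is $\frac12+\frac12\mathbb E_{\mathbf v}\mathbb E_{s\in\mathcal S}\,\Phi_{\mathbf v}(s)$. Here $\mathbf v$ is drawn from the distribution of $\mathbf V$ given $\mathbf e$, which does not depend on $s$ or $\sigma$, and

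$$\Phi_{\mathbf v}(s)=\prod_{j\in I}(-1)^{s_jx_j}\alpha_j(v_j,s_j)\ \prod_{j\notin I}\alpha_j(v_j,0).$$

Every function from $\{0,1\}$ to $[-1,1]$ has the form $c_0+c_1(-1)^{s}$ with $|c_0|+|c_1|\le1$. So the expansion of $\Phi_{\mathbf v}$ in characters has coefficients of total absolute value at most $1$. Its average over $\mathcal S$ is therefore within $\beta$ of its average over all strings. Putting $a_j(v,x)=\frac12\big(\alpha_j(v,0)+(-1)^x\alpha_j(v,1)\big)$, we get

$$\mathbb E_{s\in\mathcal S}\,\Phi_{\mathbf v}(s)\le\beta+\prod_{j\in I}|a_j(v_j,x_j)|,\qquad |a_j(v,0)|+|a_j(v,1)|\le1 .\tag{7}$$

In each of the three groups, the average of $\Phi$ is at least $1-6\theta$. Applied to the last two groups, Equation 7 gives $|a_j(b,b)|\ge1-6\theta-\beta$ for every $j$ and $b$. Hence $|a_j(b,1-b)|\le6\theta+\beta$. It follows that $\mathbb E_s\Phi_{\mathbf v}\le6\theta+2\beta$ whenever $\mathbf v$ disagrees with $\mathbf x$. The first group now gives

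$$1-6\theta\le\mathrm{val}(B_0)+6\theta+2\beta .$$

If $\mathrm{val}(B_0)\le1-\delta$, this implies $\theta\ge\delta/24$. ∎

### A.3 PROOF OF LEMMA 6

For every fixed $\lambda>0$, a regular multigraph of constant degree on any given number of vertices, with all nontrivial normalized eigenvalues at most $\lambda$ in absolute value, can be built in polynomial time [AB09, Ch. 21]. Take one on the list $Q$, with $\lambda=\delta/4$. Let $A$ be its transition matrix and $P$ the projection onto constant functions, so that $\|A-P\|\le\lambda$.

Let $q_1,\dots,q_L$ be a random walk with uniform start, where $L=2r+1$. If the functions $\phi_i:Q\to[-1,1]$ all have mean at most $1-\delta$ in absolute value, then

$$\Big|\,\mathbb E\prod_{i=1}^L\phi_i(q_i)\Big|\le(1-\delta/2)^r .\tag{8}$$

To see this, let $D_i$ be multiplication by $\phi_i$. The expectation is $\langle\mathbf 1,D_1AD_2A\cdots AD_L\mathbf 1\rangle$, for the uniform measure on $Q$. Each $D_i$ has norm at most $1$. For each of the $r$ even indices $i$, the operator
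$$AD_iA=PD_iP+PD_i(A-P)+(A-P)D_iA$$
has norm at most $1-\delta+2\lambda$. This proves Equation 8.

Choose $r=O(\log(1/\rho))$ to make the bound at most $\rho$. There are $|Q|\cdot\mathrm{poly}(1/\rho)$ walks. Take $L$ disjoint copies of the structure, with outputs $T^1,\dots,T^L$. Write the old test $q$ as $(T=\ell(q)\mid\mathbf y(q))$.

*Case $k=\infty$.* For each walk, make one test by posing $q_i$ in copy $i$, and conjoining the consequents and the antecedents. Its answer is the product of the $L$ answers. By Equation 8, $\mathrm{val}^*\le\rho$.

*Case $k=1$.* Add a root $Y_0$, and nodes $Y_i$ with parents $Y_{i-1},T^i$. For each walk and each bit $\sigma$, test that $Y_L=\sigma\oplus\bigoplus_i\ell(q_i)$, given $Y_0=\sigma$ and $\mathbf y(q_i)$ in copy $i$ for all $i$. The copies remain independent under this evidence. By Equation 6, a positive net has value $\frac12+\frac12\mathbb E\prod_i\phi_i(q_i)$, where
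$$\phi_i(q)=(-1)^{\ell(q)}\,\mathbb E\big[\alpha_i(T^i)\mid\mathbf y(q)\big].$$

To bound the mean of $\phi_i$, choose a sign $\pm$. In copy $i$, replace the output by a random bit $\tilde T$ with $\mathbb E[(-1)^{\tilde T}\mid T^i]=\pm\alpha_i(T^i)$. This only changes the table of the output, which in the old instance is childless and occurs in no antecedent. We thus obtain an admissible net for the old instance, with value $\frac12\pm\frac12\mathbb E\phi_i$. So $|\mathbb E\phi_i|\le1-2\delta$, and Equation 8 gives $\mathrm{val}^*\le\frac12+\rho$.

*Case $1<k<\infty$.* Take $k$ disjoint copies of the instance just built, with $\rho/k$ in place of $\rho$. Use the conjunctions of all $k$-tuples of tests. Values multiply, so
$$\mathrm{val}^*\le\min\{1,\tfrac12+\rho/k\}^k\le2^{-k}+\rho .$$

This proves property 2, and property 3 is clear from the construction. For property 1, use the given net in every copy, make $Y_0$ uniform, and set $Y_i=Y_{i-1}\oplus T^i$. This net is admissible. Each $q_i$ is uniform on $Q$, so a union bound over the $O(\log(1/\rho))$ copies gives the stated value. ∎

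### A.4 PROOFS OF THEOREM 2 AND COROLLARY 3

**Hardness.** On an input of length $t$, apply Lemma 4 and then, for parts (a) and (b), Lemma 5. For large $t$, this gives a single-output instance of size at most $t^d$, for some constant $d$. Apply Lemma 6 with $\rho=t^{-c'}$, where $c'\ge c(d+1)+1$ is an integer.

For (a) and (b), we then reduce the bounded in-degree to 2. Replace a node $V$ with $j>2$ parents by $2^j$ new roots and a Boolean circuit of fan-in 2. The circuit selects the root indexed by the parents' values, and its output gate is $V$. Any table for $V$ can be realized in this way. Conversely, summing out the new nodes turns any choice of their tables into a table for $V$. So the possible distributions on the old variables are unchanged.

The final instance has $N\le t^{d+1}$ variables when $t$ is large, and $N$ tends to infinity with $t$. (Finitely many short inputs can be mapped to fixed instances.) On no-inputs, Equation 1 gives
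$$\mathrm{opt}\ge(1-2^{-k}-\rho)^2\ge\gamma_k-2\rho\ge\gamma_k-N^{-c}.$$
On yes-inputs there is a perfect net in (a) and (c). In (b), Equation 1 gives $\mathrm{opt}=O(2^{-t}\log t)\le N^{-c}$.

**Membership.** A net is perfect for a list of tests exactly when, for each test, some complete assignment of positive probability extends $\mathbf y$, and every such assignment extends $\mathbf x$. This depends only on which entries are zero. Guess a nonempty support for each row, and make the row uniform on it. Two NP queries per test then check the conditions. On a forest, they can be checked by polynomial-time exact inference [Pea88]. This gives membership in (a) and (c). In (b) the gap is at least $1/8$, so membership follows from Theorem 8. ∎

**The corollary.** Run the algorithm, with its time bound, on the instances of Theorem 2 for exponent $c+1$. On yes-instances it returns a net of error at most $\gamma_k-N^{-c}$. On no-instances every admissible net has error at least $\gamma_k-N^{-c-1}$. It therefore suffices to check admissibility and estimate the error within $N^{-c-1}/3$.

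On forests this takes polynomial time. In general, $B(\mathbf y)$ and $B(\mathbf x,\mathbf y)$ are #P functions once denominators are cleared, so the approximate counting result quoted in Section 4 applies. This gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}=\mathrm{BPP}$ [Zac88], relativized to an NP oracle, then gives the collapse. ∎

### A.5 PROOF OF LEMMA 7

Let $\tau\in\mathbb R^K$ list the base-2 logarithms of the entries of $B$, and put $M=K+\lceil\log_2(1/\epsilon)\rceil+7$. Consider the polyhedron of vectors $\tau'$ such that, for every $d\in\{-1,0,1\}^K$,

$$d\cdot\tau'=d\cdot\tau\ \text{ if }|d\cdot\tau|\le M,\qquad\quad d\cdot\tau'\ge M\ \text{ if }d\cdot\tau>M .$$

It contains $\tau$. Each coordinate $\tau'_i$ is either fixed at $\tau_i$ or bounded above by $-M$. So the polyhedron contains no line, and it has a vertex $\tau'$. This vertex solves $K$ independent equations with coefficients in $\{-1,0,1\}$ and right-hand sides in $[-M,M]$. By Cramer's rule, $|\tau'_i|\le K!\,M$ for all $i$.

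For a complete assignment $v$, let $d_v\in\{0,1\}^K$ indicate the entries it uses. Then $B(v)=2^{d_v\cdot\tau}$. Define weights $\omega(v)=2^{d_v\cdot\tau'}$.

Fix a query, and let $v^*$ maximize $B$ among the extensions of $\mathbf y$. For any extension $v$, take $d=d_{v^*}-d_v$. The constraints show that $B(v)/B(v^*)$ and $\omega(v)/\omega(v^*)$ are either equal or both at most $2^{-M}$. There are at most $2^K$ complete assignments. So, after this scaling, the numerators of $B(\mathbf x\mid\mathbf y)$ and $\omega(\mathbf x\mid\mathbf y)$ differ by at most $2^{K-M}$, as do the denominators. Both denominators are at least $1$. The two answers therefore differ by at most $2\cdot2^{K-M}\le\epsilon/64$.

It remains to round and normalize. Each $2^{\tau'_i}$ is within $2^{-M}$ of $2^{\tau_i}$, so each row of new weights sums to $1\pm K2^{-M}$. Round each weight to a float with relative error at most $2^{-M}$. This needs $O(M+\log(K!\,M))$ bits. Normalize the rows to obtain $B'$.

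These two steps change each weight by a factor within $\exp(\pm4K2^{-M})$. Since $N\le K$, they change each answer by a factor within $\exp(\pm8K^22^{-M})$. As $K^22^{-K}\le9/8$, the exponent is at most $9\epsilon/128$ in absolute value. The total change in any answer is at most $\epsilon/64+18\epsilon/128<\epsilon$. ∎

### A.6 PROOF OF THEOREM 8

Products and comparisons of floats can be computed exactly in polynomial time. Sums and quotients can be computed to polynomially many bits of relative accuracy. Also, changing every answer by at most $\eta$ changes the error by at most $2\eta$. So if $\mathrm{opt}\le a$, Lemma 7 gives a positive net $B$ with a polynomial-size description and $\mathrm{err}(B)\le a+\epsilon/8$. The witness contains such a description, and malformed witnesses are rejected.

On a forest, $B(\mathbf y)$ and $B(\mathbf x,\mathbf y)$ are computed from the entries by polynomially many additions and multiplications of positive numbers [Pea88]. Each operation at most doubles the largest logarithmic error so far, and adds one rounding error. Polynomial precision therefore determines $\mathrm{err}(B)$ within $\epsilon/8$. This proves membership in NP.

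In general, the verifier first computes float approximations to the normalized entries. Let $\omega(v)$ be the exact product of those used by the complete assignment $v$. With polynomial precision, the conditional probabilities defined by $\omega$ are within $\epsilon/64$ of those of $B$. For each query $(\mathbf x_i\mid\mathbf y_i)$, the witness also gives an extension $v_i$ of $\mathbf y_i$, which is claimed to maximize $\omega$ among such extensions. The verifier chooses one of two branches by a fair coin.

*Checking the maxima.* Use $L$ coins, with $L$ polynomial, to choose an encoding of a pair $(i,v)$. Reject if $v$ extends $\mathbf y_i$ and $\omega(v)>\omega(v_i)$. Otherwise abort.

*Estimating the error.* First abort unless $L+1$ coins are all zero. Then draw polynomially many samples for each query. To draw one for query $i$, choose a uniform bit string, and abort unless it is the unique encoding of an extension $v$ of $\mathbf y_i$. Keep $v$ with probability $\min\{1,\omega(v)/\omega(v_i)\}$, rounded down to $K+\lceil\log_2(1/\epsilon)\rceil+7$ binary places, and otherwise abort. Estimate each answer by the frequency of $\mathbf x_i$ among its samples. Accept if the resulting error is at most $a+\epsilon/2$, and reject otherwise.

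If some $v_i$ is not a maximizer, the verifier rejects with probability at least $2^{-L-1}$ and accepts with probability at most $2^{-L-2}$. So $\mathrm{rej}\ge2\,\mathrm{acc}$.

If every $v_i$ is a maximizer, the first branch always aborts and the second finishes with positive probability. Conditioned on finishing, its samples are independent. For each query, the keeping probabilities sum to at least $1$, and rounding removes at most $\epsilon/128$ from this sum. Each sample therefore satisfies $\mathbf x_i$ with probability within $\epsilon/32$ of $B(\mathbf x_i\mid\mathbf y_i)$.

By Hoeffding's inequality, polynomially many samples put every estimate within $\epsilon/16$ of $B$'s answer, with conditional probability at least $0.9$. The estimated error is then within $\epsilon/8$ of $\mathrm{err}(B)$. Thus a yes-instance has a witness with $\mathrm{acc}>0$ and $\mathrm{acc}\ge9\,\mathrm{rej}$. On a no-instance, every witness with correct maximizers has $\mathrm{rej}\ge9\,\mathrm{acc}$. ∎

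## References

[AB09] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge, 2009.

[ABI86] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[AKS87] M. Ajtai, J. Komlós and E. Szemerédi. Deterministic simulation in LOGSPACE. *STOC*, 1987.

[BDLZ25] M. Bläser, J. Dörfler, M. Liśkiewicz and B. van der Zander. Probabilistic and causal satisfiability: constraining the model. *ICALP*, 2025.

[BDVY13] A. Bogdanov, Z. Dvir, E. Verbin and A. Yehudayoff. Pseudorandomness for width-2 branching programs. *Theory of Computing*, 2013.

[BR92] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

[Coo90] G. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 1990.

[Eme26] G. Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.

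[GGS97] R. Greiner, A. Grove and D. Schuurmans. Learning Bayesian nets that perform well. *UAI*, 1997. arXiv:1302.1542.

[GR09] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Computing*, 2009.

[GS21] S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. *STOC*, 2021.

[Gur04] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 2004.

[GZ02] R. Greiner and W. Zhou. Structural extension to logistic regression. *AAAI*, 2002.

[HHT97] Y. Han, L. Hemaspaandra and T. Thierauf. Threshold computation and cryptographic security. *SIAM J. Computing*, 1997.

[JVV86] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

[KG08] J. Kwisthout and L. van der Gaag. The computational complexity of sensitivity analysis and parameter tuning. *UAI*, 2008.

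[Mur71] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[NN93] J. Naor and M. Naor. Small-bias probability spaces. *SIAM J. Computing*, 1993.

[Pea88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[PV88] L. Pitt and L. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.

[Sto76] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 1976.

[Sto85] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Computing*, 1985.

[TS17] A. Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. *STOC*, 2017.

[Zac88] S. Zachos. Probabilistic quantifiers and games. *J. Computer and System Sciences*, 1988.
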